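\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Exact Unbiasedness of Signed-Rank Tests\\ with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper extends the unbiasedness of the two-sided sign test with independent, non-identically distributed data to linear signed-rank tests. Let $J$ be a smooth score function that is constant or has a positive derivative, and fix a level below $2\Phi(-\sqrt3)\approx0.083$. We show that the test is unbiased against all symmetric shift alternatives, at every sufficiently large sample size, if and only if $1/J$ is convex. The power inequality is exact, and the required sample size depends on neither the distributions nor the shift. For the Wilcoxon test, unbiasedness holds in this sense at every fixed level. In contrast, the normal scores test is biased at every large sample size. The proof writes power as a sum over the shifts at which signs or ranks change, and isolates a configuration of three observations that decides the outcome.
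\end{abstract}

\section{Introduction}

Randomization tests based on sign changes have exact size whenever the observations are independent and symmetric, however different their distributions may be. This makes them attractive for heterogeneous data, such as cluster-level estimates \citep{crs2017}. Exact size says nothing about power, and a two-sided test can reject less often under an alternative than under the null. \cite{cai2021} proves that this never happens for the sign test, and presents the result as a step towards a wider theory of randomization tests.

In this paper, we determine how far that theorem extends among linear signed-rank tests. These weight each sign by a score $J$ evaluated at the normalized rank of the absolute observation. The sign test has $J\equiv1$ and the Wilcoxon test has $J(u)=u$. Once $J$ is non-constant, a shift moves the ranks as well as the signs, so the statistic is no longer a sum of independent terms.

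We obtain a necessary and sufficient condition. For smooth $J$ and levels below $0.083$, the two-sided test is unbiased for all large sample sizes exactly when $1/J$ is convex. If $1/J$ has a positive second derivative, any fixed level is allowed. In particular, beyond a sample size that depends only on $\alpha$, the Wilcoxon test has power at least $\alpha$ against every shift of every collection of continuous symmetric distributions. No moments, densities, unimodality or bounds on heterogeneity are needed. The normal scores violate the convexity condition, and we show that the corresponding test is biased however large the sample.

This paper adds to a literature that begins with the question, raised in \cite{lehmann1959}, of whether two-sided rank tests are unbiased. Counterexamples were given by \cite{sugiura1965} for the two-sample Wilcoxon test and by \cite{amrhein1995} for the Wilcoxon signed-rank test. See \cite{jk2012} and \cite{ml2023} for further discussion. Our result shows that in the symmetric shift model, at a fixed level, counterexamples for the Wilcoxon signed-rank test exist for only finitely many sample sizes. For identically distributed data with a smooth density, \cite{abz1976} derive asymptotic expansions for the power of signed-rank tests. These do not settle unbiasedness, since the excess of power over size can be smaller than the remainder and the expansions are not uniform over distributions. To our knowledge, the convexity criterion is new, and so is the conclusion for the Wilcoxon test, even with identically distributed data.

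Section 2 defines the tests, Section 3 states the results and Section 4 concludes. The appendix gives the proofs.

\section{Set up and Notation}

Let $X_1,\dots,X_q$ have a common centre of symmetry $\mu$. We test $H_0:\mu=\mu_0$ against $H_A:\mu\ne\mu_0$ at level $\alpha\in(0,1)$. Put $Y_i=X_i-\mu_0$, and let $R_i$ be the rank of $|Y_i|$ among $|Y_1|,\dots,|Y_q|$. Given a score function $J$ that is positive on $(0,1)$, define
\[
b_k=(q+1)J\Big(\frac{k}{q+1}\Big)~,\qquad T=\sum_{i=1}^q b_{R_i}\sgn(Y_i)~.
\]
The factor $q+1$ is only a convenient normalization. Sign changes leave the ranks fixed. The randomization distribution of $T$ is therefore that of $T^*=\sum_kb_k\varepsilon_k$, where the $\varepsilon_k$ are independent and uniform on $\{-1,1\}$. Let $t^*$ be the $1-\alpha$ quantile of $|T^*|$. The two-sided signed-rank test is
\[
\phi_J=I\{|T|>t^*\}+\frac{\alpha-P(|T^*|>t^*)}{P(|T^*|=t^*)}\,I\{|T|=t^*\}~.
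\]
We write $\Phi$ for the standard normal distribution function, and set
\[
\alpha^*=2\Phi(-\sqrt3)\approx0.083~,\qquad \lambda(u)=2J'(u)^2-J(u)J''(u)~.
\]
Since $(1/J)''=\lambda/J^3$, the function $1/J$ is convex if and only if $\lambda\ge0$.

\section{Results}

\subsection{Unbiasedness of Signed-Rank Tests}

\begin{assumption}\label{a:data}
$X_1,\dots,X_q$ are independent. Their distribution functions are continuous and symmetric about $\mu$, and may differ across observations.
\end{assumption}

Under this assumption, $E_{\mu_0}[\phi_J]=\alpha$. We call $\phi_J$ \emph{unbiased} at sample size $q$ if $E_\mu[\phi_J]\ge\alpha$ for every $\mu$ and all distributions satisfying Assumption \ref{a:data}. Otherwise we call it \emph{biased}. Our starting point is the following result, for which a common median is enough.

\begin{theorem}[\citealt{cai2021}]\label{t:cai}
If $J$ is a positive constant, then $\phi_J$ is unbiased for all $q$ and $\alpha$.
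\end{theorem}

We enlarge the class of tests by admitting the following scores.

\begin{assumption}\label{a:score}
$J$ is four times continuously differentiable on $[0,1]$, $J(0)\ge0$, and $J'>0$ on $[0,1]$.
\end{assumption}

\begin{theorem}\label{t:main}
Let $J$ be a positive constant or satisfy Assumption \ref{a:score}, and let $\alpha<\alpha^*$. The following are equivalent:
\begin{itemize}
\item[(i)] $1/J$ is convex on $(0,1)$.
\item[(ii)] There is $q_0=q_0(J,\alpha)$ such that $\phi_J$ is unbiased for every $q\ge q_0$.
\item[(iii)] $\phi_J$ is unbiased for infinitely many $q$.
\end{itemize}
\end{theorem}

Theorem \ref{t:main} follows from Theorem \ref{t:cai} and Propositions \ref{p:unb} and \ref{p:bias}, which also cover larger levels. The sufficiency part reads:

\begin{proposition}\label{p:unb}
Given Assumption \ref{a:score}, suppose either that $\lambda>0$ on $[0,1]$, or that $\lambda\ge0$ on $[0,1]$ and $\alpha<\alpha^*$. There is $q_0=q_0(J,\alpha)$ such that the following hold under Assumption \ref{a:data} whenever $q\ge q_0$ and $\mu\neq\mu_0$.
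\begin{itemize}
\item[(a)] $E_\mu[\phi_J]\ge\alpha$.
\item[(b)] The inequality is strict if $P(|X_i-\mu|<|\mu-\mu_0|)>0$ for at least two $i$, or if the $X_i$ are identically distributed.
\item[(c)] With the distributions of the $X_i-\mu$ held fixed, $E_\mu[\phi_J]\to1$ as $|\mu-\mu_0|\to\infty$.
\end{itemize}
\end{proposition}

Every concave $J$ satisfying Assumption \ref{a:score} has $\lambda>0$. The proof gives (a) conditionally on $|X_1-\mu|,\dots,|X_q-\mu|$. It also shows that the power of the non-randomized test $I\{|T|>t^*\}$ is at least its actual size.

To prove the proposition, we condition on the absolute errors and increase the shift from zero. The statistic jumps only when an observation, or the sum of two observations, crosses zero. If there are many crossings, the resulting drift raises power whatever the curvature of $J$. If there are few, each can be signed separately. A crossing raises power whenever an earlier crossing has occurred among the other observations. The remaining crossings have no effect at all, except for those generated by three neighbouring observations. Their effect is governed by a second difference of $1/b_k$.

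\begin{corollary}\label{c:wil}
For every $\alpha\in(0,1)$, there is $q_0(\alpha)$ such that the two-sided Wilcoxon signed-rank test is unbiased for all $q\ge q_0(\alpha)$. Fix such a $q$, and apply the test to a vector of estimates that converges in distribution to $q$ independent, non-degenerate normal variables with mean $\mu\ne\mu_0$. Then the limiting power exceeds $\alpha$, whatever the variances.
\end{corollary}

The first claim holds because $\lambda\equiv2$. The second follows from Proposition \ref{p:unb}(b), since $\phi_J$ is bounded and almost everywhere continuous.

\subsection{Bias without Convexity}

We next show that neither the condition on $J$ nor the constant $\alpha^*$ can be relaxed.

\begin{proposition}\label{p:bias}
The test $\phi_J$ is biased for all sufficiently large $q$ in each of the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{a:score} holds, $\lambda(v)<0$ for some $v\in(0,1)$, and $\alpha\in(0,1)$.
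\item[(b)] Assumption \ref{a:score} holds, $\lambda(v)=0$ for some $v\in(0,1)$, and $\alpha>\alpha^*$.
\item[(c)] $J(u)=\Phi^{-1}((1+u)/2)$, which gives the van der Waerden normal scores, and $\alpha\in(0,1)$.
\end{itemize}
\end{proposition}

For example, $J(u)=1/(2-u)$ has $\lambda\equiv0$. In large samples, this test is unbiased at the 5\% level and biased at the 10\% level. The alternatives that we construct have bimodal errors and produce a very small loss of power.

\begin{remark}
The critical value $\sqrt3$ also appears in the work of \cite{bs2005} on the size of the $t$-test under heterogeneous variances. Here it enters as the positive zero of the fourth derivative of $\Phi$.
\end{remark}

\subsubsection{Bias in Small Samples}

Unlike Theorem \ref{t:cai}, Proposition \ref{p:unb} requires $q$ to be large given $\alpha$. Some such restriction is necessary, as shown by a simple example in the spirit of \cite{amrhein1995}.

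\begin{proposition}\label{p:small}
Let $J$ be strictly increasing, $q\ge3$ and $\alpha=6/2^q$. For any $\mu\ne\mu_0$, there are independent normal observations with mean $\mu$ for which $E_\mu[\phi_J]$ is arbitrarily close to $2\alpha/3$.
\end{proposition}

With $q=7$, this is the usual non-randomized 5\% Wilcoxon test. Its size is $4.7\%$, but its power can be as low as $3.2\%$. Among the tests in Theorem \ref{t:main}, the sign test is thus the only one that is unbiased for all $q$ and all $\alpha$.

\section{Conclusion}

Under arbitrary heterogeneity, the unbiasedness of the two-sided sign test extends, at the 5\% level and in all large samples, precisely to those smooth increasing scores for which $1/J$ is convex. The Wilcoxon test qualifies, whereas the normal scores test is biased. We have not computed $q_0$, and the value implied by our proof would be far too large for practical use. Finding the least $q_0$ for the Wilcoxon test at conventional levels remains open.

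\appendix
\section*{Appendices}
\section{Proofs}

Unless stated otherwise, Assumption \ref{a:score} holds and $q$ is large. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $(J,\alpha)$, and $A\asymp B$ if $A\lesssim B\lesssim A$. All error terms are uniform in the alternative and in the quantities conditioned upon. A term is \emph{negligible} if it is $O(q^{-A})$ for every $A$. The symbol $c_0$ denotes a positive constant, $\Delta$ the forward difference, and $\xi$ a standard normal variable independent of everything else. We have
\begin{equation}\label{e:scores}
\Delta^\nu b_k=(q+1)^{1-\nu}\Big\{J^{(\nu)}\Big(\frac{k}{q+1}\Big)+O(1/q)\Big\}~,\qquad 0\le\nu\le3~.
\end{equation}
Moreover, $k\lesssim b_k\lesssim q$, $\Delta b_k\asymp1$, $|\Delta^2b_k|\lesssim1/q$ and $\sigma^2:=\sum_kb_k^2\asymp q^3$.

We use the Berry--Esseen theorem and the bounded differences inequalities (see \citealt{mcd1989}). The latter state that if $K$ is a function of independent signs, and changing the $l$th sign changes $K$ by at most $h_l$, then $\Var K\le\sum_lh_l^2$ and $P(|K-EK|>t)\le2\exp(-2t^2/\sum_lh_l^2)$.

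We first record a lemma for the \emph{polynomial case}, meaning that $J$ is a polynomial of degree at most three. Rounding arguments of this kind are standard (cf.\ \citealt{ft1987}).

\begin{lemma}\label{l:round}
In the polynomial case, the coefficients of $k\mapsto b_k$ can be changed so that $\phi_J$ is unchanged, each $b_k$ moves by $O(q^{-17})$, and all $b_k$ lie in $\omega\mathbb Z$ for some $\omega\in[q^{-C},1]$. The degree is preserved, and a zero constant term remains zero.
\end{lemma}

\begin{proof}
Let $\beta$ be the coefficient vector, which has at most four entries. The ordering of the possible values of $T$ is determined by the signs of $\beta\cdot n$, over integer vectors $n$ with entries at most $2q^4$ in absolute value. Take a box containing $\beta$ with sides of length $q^{-20}$ and corners on the grid of mesh $q^{-20}$. Consider the polytope of all $\beta'$ in this box such that $\beta'\cdot n\ge0$ whenever $\beta\cdot n\ge0$. By Cramer's rule, its vertices are rational with polynomially bounded denominators. By Carath\'eodory's theorem, $\beta$ is a convex combination, with positive weights, of at most five vertices. Their simple average $\beta'$ satisfies $\sgn(\beta'\cdot n)=\sgn(\beta\cdot n)$ for all the above $n$, and has the required properties.
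\end{proof}

In the polynomial case we use the modified scores, which still satisfy \eqref{e:scores}. The test $\phi_J$ is a convex combination of $I\{|T|>t^*\}$ and $I\{|T|\ge t^*\}$. By the central limit theorem, each of these can be written as $\psi(T)$, where
\[
\psi(x)=I\{|x|>c\}~,\qquad c/\sigma\to z:=\Phi^{-1}(1-\alpha/2)>0~.
\]
In the polynomial case we take $c$ to be an odd multiple of $\omega/2$. It suffices to compare the power of $\psi(T)$ with its size.

\subsection{Crossings}

By reflection, assume $\delta:=\mu-\mu_0>0$. Condition on $a_i=|X_i-\mu|$ and relabel so that $a_1<\dots<a_q$. Almost surely, $a_1,\dots,a_q,\delta$ are linearly independent over $\mathbb Q$, which rules out simultaneous jumps below. Then $Y_i=\delta+\varepsilon_ia_i$, with independent uniform signs $\varepsilon_i$.

Let $T(s)$ be the statistic computed from $(s+\varepsilon_ia_i)_{i\le q}$, so that $T(0)=\sum_ib_i\varepsilon_i$ has the null distribution. As is well known \citep{bauer1972}, $T(s)$ changes only when an observation or the sum of two observations passes zero. We call each of the following possibilities $e$ a \emph{crossing} if its time $s$ is less than $\delta$:
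\begin{center}
\begin{tabular}{llll}
\hline
Type & Indices $B_e$ & Time $s$ & Event $A_e$\\
\hline
single & $\{i\}$ & $a_i$ & $\varepsilon_i=-1$\\
pair & $\{i,j\}$, $i<j$ & $(a_j-a_i)/2$ & $\varepsilon_i=1$, $\varepsilon_j=-1$\\
pair & $\{i,j\}$, $i<j$ & $(a_j+a_i)/2$ & $\varepsilon_i=\varepsilon_j=-1$\\
\hline
\end{tabular}
\end{center}
Let $M$ be the number of crossings. If $M=0$, power equals size, so assume $M\ge1$. Put $p_e=P(A_e)\in\{1/2,1/4\}$ and $E_e=E[\,\cdot\mid A_e]$.

On $A_e$, the statistic jumps at time $s$ from $U-G$ to $U+G$, where $U$ is the contribution of the observations outside $B_e$. For a single crossing, $G=b_1$. For a pair crossing, $G=\Delta b_r$, where the two tied observations occupy ranks $r$ and $r+1$. Hence, for every function $h$,
\begin{equation}\label{e:tele}
Eh(T(\delta))-Eh(T(0))=\sum_ep_eE_e[h(U+G)-h(U-G)]~.
\end{equation}
In particular, power minus size equals $\sum_ep_eQ_e$, where
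\[
Q_e=E_e[\psi(U+G)-\psi(U-G)]~.
\]
Let $\gamma_e=b_1$ for single crossings and $\gamma_e=1$ for pair crossings, so that $G\asymp\gamma_e\gtrsim1$. Taking $h(x)=x$ gives
\begin{equation}\label{e:mean}
m:=ET(\delta)\asymp\sum_e\gamma_e\gtrsim M~.
\end{equation}
Call $e$ and $f$ \emph{disjoint} if $B_e\cap B_f=\emptyset$. Let $N_e$ be the sum of $\gamma_f$ over the crossings $f$ that are earlier than $e$ and disjoint from it.

\paragraph{Neighbours.} Call $i\ne j$ neighbours if $|a_i-a_j|<2\delta$, and let $d_i$ be the number of neighbours of $i$. These lie in $[i-d_i,i+d_i]$. Every pair of neighbours generates a crossing, and the neighbours on one side of $i$ are neighbours of each other. The indices with $a_l<\delta$ are also neighbours of each other. Therefore
\begin{equation}\label{e:deg}
\sum_id_i\le2M~,\qquad \max_id_i\lesssim\sqrt M~,\qquad \#\{l:a_l<\delta\}\lesssim\sqrt M~.
\end{equation}
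Index $i$ belongs to at most $2d_i+1$ crossings. In every configuration considered below, the $l$th absolute value is within $\delta$ of $a_l$. Only neighbours can then change order, so $|R_l-l|\le d_l$.

Call an index \emph{active} if it belongs to a crossing. There are at most $2M$ active indices. An inactive index $l$ always has sign $\varepsilon_l$ and rank $l$. Thus $U=Z+V$, where $V=\sum_{l\text{ inactive}}b_l\varepsilon_l$ is independent of $(Z,G)$.

We also need a second decomposition. At time $s$, write
\begin{equation}\label{e:LK}
U=L+K~,\quad L=\sum_{l\notin B_e,\,a_l>s}b_l\varepsilon_l~,\quad K=\sum_{l\notin B_e,\,a_l<s}b_l+\sum_{l\notin B_e}\sgn(s+\varepsilon_la_l)(b_{R_l}-b_l)~.
\end{equation}
Changing $\varepsilon_l$ changes the $l$th term of the last sum by $O(d_l)$, and changes the rank of each neighbour by at most one. So $K$ changes by $O(d_l)$, and $\Var K\lesssim\sum_ld_l^2\lesssim M^{3/2}$. The same decomposition and bounds hold for $T(\delta)$, on replacing $s$ by $\delta$ and $B_e$ by $\emptyset$.

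\paragraph{A coupling.} Fix a crossing $e$ with time $s$, and condition on $A_e$. At that time the observations in $B_e$ equal $0$ for a single crossing. For a pair crossing they equal $\pm y$, where $a_j=y+s$ and $a_i=|y-s|$. Freeze them at these values. Give the other observations the values $t+\varepsilon_la_l$, and let $t$ run from $0$ to $s$. Let $U^0,Z^0,G^0$ be the values of $U,Z,G$ at $t=0$. The absolute values are then non-random. Hence $G^0$ is non-random, and $U^0$ and $Z^0$ are symmetric about zero. As $t$ increases, $U$ has only the following jumps, all upward.
\begin{itemize}
\item[(J1)] Each earlier crossing $f$ disjoint from $e$ gives, on $A_f$, a jump of order $\gamma_f$. The jump has the form $2\Delta b_k$ if $f$ is a pair, and is $2b_1$ or $2b_2$ if $f$ is single.
\item[(J2)] If $e$ is a pair, an observation passing $y$ or $-y$ gives a jump $b_{k+2}-b_k$ with $|k-j|\lesssim\sqrt M$. Only active observations do so, each at most twice.
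\end{itemize}
With $u_e:=E_eU=E_eZ$, it follows that
\begin{equation}\label{e:u}
U\ge U^0~,\qquad N_e\lesssim u_e\lesssim N_e+M~.
\end{equation}

Suppose $e$ is a pair. If $i<l<j$, then $|y-s|<a_l<y+s$. So observation $l$ passes $y$ or $-y$ for at least one value of $\varepsilon_l$, and $|s+\varepsilon_la_l|<y$ exactly when $\varepsilon_l=-1$. If $l<i$ or $l>j$, whether $|s+\varepsilon_la_l|<y$ does not depend on $\varepsilon_l$. Hence
\begin{equation}\label{e:r}
r=\text{const}-\tfrac12\sum_{i<l<j}\varepsilon_l~,\qquad |G-G^0|\lesssim\sqrt M/q~.
\end{equation}
For a single crossing, $G=G^0$.

\subsection{Fourier Estimates}

In this subsection, assume $M\lesssim q^{1.3}$. Put $D=\lceil8M/q\rceil\lesssim q^{0.3}$ and $\Theta=q^{-3/2}\sqrt D\log q$. For a smoothing parameter $0<\tau\le\sqrt q$, chosen in Lemma \ref{l:high}, define
\[
\mathcal I[f]=\frac2\pi\int_0^\Theta\frac{\sin c\theta}{\theta}\,e^{-\tau^2\theta^2/2}f(\theta)\,d\theta~.
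\]
Let $\mathcal I_\infty$ be the same integral over $(0,\infty)$. Fourier inversion gives $E\psi(x+\tau\xi)=1-\mathcal I_\infty[\cos\theta x]$. We therefore approximate $Q_e$ by
\[
I_e=2\,\mathcal I[f_e]~,\qquad f_e(\theta)=E_e[\sin\theta G\,\sin\theta U]~.
\]
For a symmetric variable $W$ with characteristic function $\chi_W$, define the even, entire function $H_W(x)=-\mathcal I[\chi_W(\theta)\cos\theta x]$. For all real $x$ and $g$,
\begin{equation}\label{e:H}
2\,\mathcal I\big[\sin\theta g\;E\sin\theta(x+W)\big]=H_W(x+g)-H_W(x-g)~.
\end{equation}

\begin{lemma}\label{l:H}
Let $W$ be the sum $\sum_kb_k\varepsilon_k$ with $O(q^{0.65})$ terms removed. Uniformly in $|x|\le q^{1.4}$,
\[
\sigma^2H_W''(x)\to\kappa_2:=2z\Phi'(z)~,\qquad \sigma^4H_W^{(4)}(x)\to\kappa_4:=2(z^3-3z)\Phi'(z)~.
\]
Here $\kappa_2>0$, and $\kappa_4$ has the sign of $\alpha^*-\alpha$.
\end{lemma}

\begin{proof}
We have $\Var W/\sigma^2\to1$, $\Theta\max_kb_k\to0$ and $\Theta\sigma\to\infty$. Thus $\chi_W(t/\sigma)\to e^{-t^2/2}$, and $|\chi_W(t/\sigma)|\le e^{-t^2/4}$ for $0\le t\le\Theta\sigma$. Differentiate under the integral and substitute $\theta=t/\sigma$. By dominated convergence, the limits are $\frac2\pi\int_0^\infty t\sin(zt)e^{-t^2/2}dt=\kappa_2$ and the second derivative of this expression in $z$, which is $\kappa_4$.
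\end{proof}

The next lemma shows that frequencies above $\Theta$ can be ignored. As in \cite{abz1976}, we bound characteristic functions by showing that many of the $\theta b_k$ are far from $\pi\mathbb Z$.

\begin{lemma}\label{l:high}
The parameter $\tau$ can be chosen so that:
\begin{itemize}
\item[(a)] If $M\le q^{0.9}$, then $|Q_e-I_e|\lesssim\gamma_e(\log q)^3\min\{q^{-3},\,q^{-4.25}(N_e+M^2)\}$ for every $e$.
\item[(b)] If $M>q^{0.9}$, then $\sum_ep_e(Q_e-I_e)=o(M^2q^{-3})$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with two observations. First, suppose that $\tau\ge q^{-3}$ and that the characteristic function of a variable $S$ is negligible on $[\Theta,q^{0.01}/\tau]$. By inversion, the density of $S+\tau\xi$ is $O(\Theta)$. If $\psi(S)\ne\psi(S+\tau\xi)$, then either $|\xi|>\log q$ or $S+\tau\xi$ is within $\tau\log q$ of $\pm c$. Hence
\begin{equation}\label{e:smooth}
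E\psi(S)=1-\mathcal I[E\cos\theta S]+O(\tau\Theta\log q)~.
\end{equation}
Second, let $\eta$ be a small constant. Consider a monotone sequence of at most $q$ terms whose increments have absolute value of order $h\in[\eta/q,\eta]$. The number of its terms within $\eta^2$ of $\pi\mathbb Z$ is
\begin{equation}\label{e:count}
\lesssim(hq+1)(\eta^2/h+1)\lesssim\eta q~,
\end{equation}
with implied constants that do not depend on $\eta$.

\medskip\noindent\emph{Part (a), outside the polynomial case.} Take $\tau=q^{-2.75}$. Since $J^{(4)}\not\equiv0$, there is a compact interval in $(0,1)$ on which none of $J',\dots,J^{(4)}$ vanishes. Consider only those $k$ for which $k/(q+1),\dots,(k+4)/(q+1)$ lie in this interval. For $1\le\nu\le4$, the differences $\Delta^\nu b_k$ then have constant sign and are of order $q^{1-\nu}$.

For $\Theta\le\theta\le\eta/q$, we have $|\chi_V(\theta)|\le\exp(-c_0\theta^2q^3)$, which is negligible. Now let $\eta q^{\nu-2}\le\theta\le\eta q^{\nu-1}$ with $1\le\nu\le4$. By \eqref{e:count}, $\theta\Delta^{\nu-1}b_k$ is at least $\eta^2$ from $\pi\mathbb Z$ for $\gtrsim q$ values of $k$. For each of these, one of $\theta b_k,\dots,\theta b_{k+\nu-1}$ is at least $\eta^2/8$ from $\pi\mathbb Z$. Only $o(q)$ indices are active, so $|\chi_V(\theta)|\le e^{-c_0q}$. Thus $\chi_V$ is negligible on $[\Theta,\eta q^3]$. Applying \eqref{e:smooth} to $S=V+Z\pm G$ gives $Q_e-I_e=O(q^{-4.25}\log^2q)$.

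\medskip\noindent\emph{Part (a), polynomial case.} Take $\tau=\omega/q$. Since $U\pm G\in\omega\mathbb Z$, adding $\tau\xi$ changes $\psi$ with negligible probability. It remains to bound $\int_\Theta^\infty|f_e(\theta)|\theta^{-1}e^{-\tau^2\theta^2/2}d\theta$. As $|f_e|\le|\chi_V|$, the set where $|\chi_V|\le q^{-10}$ contributes $O(q^{-10}\log q)$.

Fix $\theta\ge\Theta$ outside this set. Put $x_k=\theta b_k/\pi$, and let $\|\cdot\|$ denote distance to $\mathbb Z$. Since $|\cos\pi x|\le e^{-\|x\|^2}$,
\begin{equation}\label{e:res}
\sum_{k\text{ inactive}}\|x_k\|^2\lesssim\log q~.
\end{equation}
In particular, $\|x_k\|=o(1)$ outside an exceptional set of $o(q)$ indices. We claim that any polynomial of degree at most $\nu\le3$ with this last property is the sum of an integer-valued polynomial and a polynomial $w$, both of degree at most $\nu$, with $\max_{0\le k\le q}|w_k|=o(1)$. This is a simple inverse form of Weyl's differencing argument (cf.\ \citealt{gt2012}).

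The claim is trivial for $\nu=0$. For $\nu\geq 1$, write $x_k=\zeta\binom k\nu$ plus terms of lower degree. For positive integers $h_1,\dots,h_\nu\le q/(2\nu)$, the iterated difference of $x$ with these steps equals $\zeta h_1\cdots h_\nu$. Its base point can be chosen so that none of the $2^\nu$ indices involved is exceptional. So $\|\zeta h_1\cdots h_\nu\|=o(1)$ uniformly. If $\|ht\|\le\epsilon<1/4$ for $h=1,\dots,n$, then induction on $h$ gives $\|ht\|=h\|t\|$, whence $\|t\|\le\epsilon/n$. Using this $\nu$ times yields $\|\zeta\|=o(q^{-\nu})$. Thus $\zeta\binom k\nu$ has the required form, and the claim follows by applying the induction hypothesis to the lower-degree terms.

Apply the claim with $\nu=\deg J$, and put $\rho=q^{-3/2}\sqrt{\log q}$. Equivalence of norms on polynomials of degree at most three gives $\sum_{k=1}^qw_k^2\gtrsim q\max_kw_k^2$ and $\max_k|\Delta^jw_k|\lesssim q^{-j}\max_k|w_k|$. The active indices contribute only $o(q)\max_kw_k^2$ to the sum. So \eqref{e:res} implies
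\[
|\Delta^jw_k|\lesssim\rho q^{1-j}~,\qquad 0\le j\le3~.
\]
Also $|w_1|+|w_2|\lesssim\rho b_1$. This is clear if $J(0)>0$. If $J(0)=0$, then $x_0=0$ forces $w_0=0$, and it follows from the bound on $\Delta w$.

Write $G[w]$, $Z[w]$ and so on for the quantities computed with scores $w$ in place of $b$. The active observations always occupy the same set of ranks, and the parity of a signed sum of integers does not depend on the signs. So $\sin\theta G\sin\theta Z$ equals $\sin\pi G[w]\sin\pi Z[w]$ up to a non-random sign. The bounds on $w$, together with (J1) and (J2), give
\begin{gather*}
|G[w]|+|G^0[w]|\lesssim\rho\gamma_e~,\qquad |G[w]-G^0[w]|\lesssim\rho M/q~,\\
|Z[w]|\lesssim\rho qM~,\qquad |Z[w]-Z^0[w]|\lesssim\rho(N_e+M)~.
\end{gather*}
Since $E_e[\sin\pi G^0[w]\sin\pi Z^0[w]]=0$, we obtain
\[
|f_e(\theta)|\lesssim\gamma_e\min\{\rho,\,\rho^2(N_e+M^2)\}~.
\]
Finally, $\Delta^\nu b$ is a constant of order $q^{1-\nu}$, and $\|\theta\Delta^\nu b/\pi\|\lesssim\rho q^{1-\nu}$. So $\theta$ is within $O(\rho)$ of a multiple of $\pi/|\Delta^\nu b|\gtrsim1$. This multiple is non-zero because $\rho=o(\Theta)$. The integral of $\theta^{-1}e^{-\tau^2\theta^2/2}$ over all such $\theta$ is therefore $O(\rho\log q)$, which proves (a).

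\medskip\noindent\emph{Part (b).} Take $\tau=Dq^{0.1}$ and let $\Theta\le\theta\le q^{0.01}/\tau$, so that $\theta D=o(1)$. By \eqref{e:deg}, at least $q/5$ indices $l\ge q/2$ have $d_l\le D$ and $a_l>\delta$. If $\theta>\eta/q$, discard those for which $\theta b_l$ is within $\eta^2$ of $\pi\mathbb Z$. By \eqref{e:count}, at least $q/10$ remain. Select $\gtrsim q/D$ of the remaining indices, more than $2D$ apart.

Each summand of $T(\delta)$ depends only on its own sign and those of its neighbours, and hence on at most one selected sign. Given the other signs, $T(\delta)$ is thus affine in the selected signs. By \eqref{e:LK}, the coefficients are $b_l+O(D)$. The conditional characteristic function has modulus $\prod_l|\cos\theta(b_l+O(D))|$. This is at most $\exp(-c_0\theta^2q^3/D)$ if $\theta\le\eta/q$, and at most $\exp(-c_0q/D)$ otherwise. Both bounds are negligible, and they also hold for $T(0)$. By \eqref{e:smooth}, and by \eqref{e:tele} with $h(x)=\cos\theta x$,
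\[
\Big|\sum_ep_e(Q_e-I_e)\Big|\lesssim D^{3/2}q^{-1.4}\log^2q\lesssim Mq^{-2.15}\log^2q=o(M^2q^{-3})~,
\]
where we used $D\lesssim Mq^{-0.9}$ and $\sqrt D\lesssim q^{0.15}$.
\end{proof}

We now evaluate the crossings that have no disjoint predecessor. Define
\begin{equation}\label{e:Lam}
\begin{aligned}
\Lambda_i&=b_ib_{i+1}b_{i+2}\Big(\frac1{b_i}-\frac2{b_{i+1}}+\frac1{b_{i+2}}\Big)\\
&=2\,\Delta b_i\,\Delta b_{i+1}-b_{i+1}\Delta^2b_i=\lambda\Big(\frac i{q+1}\Big)+O(1/q)~.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:three}
Suppose $N_e=0$. If $B_e=\{i\}$ or $B_e=\{i,i+1\}$, then $Q_e=0$. Otherwise $B_e=\{i,i+2\}$ for some $i$, and
\begin{equation}\label{e:three}
I_e=(\kappa_2+o(1))\frac{\Lambda_i}{\sigma^2}+(\kappa_4+o(1))\frac{b_{i+1}^2(b_{i+2}-b_i)^2}{6\sigma^4}~.
\end{equation}
\end{lemma}

\begin{proof}
There are no jumps of type (J1), and $a_l>s$ for all $l\notin B_e$. Suppose $e$ is a pair $\{i,j\}$. Two indices strictly between $i$ and $j$ would generate an earlier disjoint crossing, so $j\le i+2$. An observation $l>j$ never passes $\pm y$, because $a_l-s>y$. If there is an index $l<i$, then $a_i>s$, so $y=a_i+s>a_l+s$ and $l$ does not pass $\pm y$ either. Consequently, if $e$ is single or $j=i+1$, then $(U,G)=(U^0,G^0)$. Since $U^0$ is symmetric, $G^0$ is non-random and $\psi$ is even, $Q_e=0$.

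Let $j=i+2$, $W=\sum_{k\notin\{i,i+1,i+2\}}b_k\varepsilon_k$ and $H=H_W$. Then $(U,G)$ equals $(W+b_{i+2},\Delta b_i)$ if $\varepsilon_{i+1}=1$, and equals $(W-b_i,\Delta b_{i+1})$ otherwise. By \eqref{e:H},
\[
I_e=\tfrac12\{H(x_1)+H(x_3)\}-H(x_2)~,
\]
where $x_1=b_{i+1}+b_{i+2}-b_i$, $x_2=b_i+b_{i+2}-b_{i+1}$ and $x_3=b_i+b_{i+1}-b_{i+2}$. Direct computation gives
\[
\tfrac12(x_1^2+x_3^2)-x_2^2=2\Lambda_i~,\qquad x_1^2-x_3^2=4b_{i+1}(b_{i+2}-b_i)~.
\]
Write $H(x)=F(x^2)$. By Lemma \ref{l:H}, uniformly in $0<x\le q^{1.4}$,
\[
F'(x^2)=\frac{H'(x)}{2x}=\frac{\kappa_2+o(1)}{2\sigma^2}~,\qquad F''(x^2)=\frac1{4x^3}\int_0^xtH'''(t)\,dt=\frac{\kappa_4+o(1)}{12\sigma^4}~.
\]
With $\bar x=(x_1^2+x_3^2)/2$, split $I_e$ into $F(\bar x)-F(x_2^2)$ and $\frac12\{F(x_1^2)+F(x_3^2)\}-F(\bar x)$. These equal $2\Lambda_iF'$ and $(x_1^2-x_3^2)^2F''/8$, with the derivatives evaluated at intermediate points. This is \eqref{e:three}.
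\end{proof}

\subsection{Proof for Proposition \ref{p:unb}}

We show that $E\psi(T(\delta))\ge E\psi(T(0))$, with strict inequality whenever two disjoint crossings exist. There are three cases.

\subsubsection*{Large Drift: $m\ge q^{1.3}$}

Write $T(\delta)=L+K$ as in \eqref{e:LK}, so that $EK=m$ and $\Var K\lesssim m^{3/2}$. If $m>q^{1.6}$, then $\Var T(\delta)=o(m^2)$ and $c=o(m)$. By Chebyshev's inequality the power tends to one, while the size tends to $\alpha$.

Suppose $m\le q^{1.6}$, and let $k=\#\{l:a_l<\delta\}$. These indices generate $k$ single crossings and at least $\binom k2$ pair crossings. So $\sum_{l\le k}b_l\lesssim kb_1+k^2\lesssim m$ by \eqref{e:mean}, and $\Var L=\sigma^2-O(qm)$. By bounded differences, $|K-m|\le m^{3/4}\log q$ except with negligible probability. The Berry--Esseen theorem, applied to $L$ and to $T(0)$, shows that power minus size equals
\[
P(|\sigma\xi+m|>c)-P(|\sigma\xi|>c)+O\big(q^{-1/2}+mq^{-2}+m^{3/4}q^{-3/2}\log q\big)~.
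\]
Since $c/\sigma\to z>0$, the normal difference is $\gtrsim\min\{1,m^2q^{-3}\}$. For $q^{1.3}\le m\le q^{1.6}$, each error term is of smaller order. Power thus strictly exceeds size.

\subsubsection*{Many Crossings: $m<q^{1.3}$ and $M>q^{0.01}$}

Here $M\lesssim q^{1.3}$, and $0\le u_e\lesssim q^{1.3}$ by \eqref{e:mean} and \eqref{e:u}. Fix $e$ and use \eqref{e:LK}. Since $E_eK=u_e$ and $E_e|K-u_e|\lesssim M^{3/4}$,
\[
f_e(\theta)=E_e[\sin\theta G\,\sin\theta(L+u_e)]+O(\theta^2\gamma_eM^{3/4})~.
\]
We next replace $G$ by $G^0$, which matters only for pairs. By \eqref{e:r}, $G$ depends only on the $O(\sqrt M)$ signs with $i<l<j$. Let $L'$ be the part of $L$ involving these signs, so that $E|L'|\lesssim qM^{1/4}$. The remainder $L-L'$ is symmetric and independent of $(G,L')$. The replacement therefore costs at most
\[
E_e\big|(\sin\theta G-\sin\theta G^0)\sin\theta(L'+u_e)\big|\lesssim\theta^2\frac{\sqrt M}q\big(qM^{1/4}+u_e\big)\lesssim\theta^2M^{-1/4}(M+u_e)~,
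\]
where the last step uses $M^{3/4}\lesssim q$. Integrating and using \eqref{e:H},
\[
I_e=H_L(u_e+G^0)-H_L(u_e-G^0)+O\big(\Theta^2M^{-1/4}\gamma_e(M+u_e)\big)~.
\]
The main term is $\int_0^{u_e}\int_{-G^0}^{G^0}H_L''(x+t)\,dt\,dx\asymp\gamma_eu_eq^{-3}$, by \eqref{e:deg} and Lemma \ref{l:H}. Moreover,
\[
q^3\Theta^2M^{-1/4}\lesssim\big(M^{-1/4}+M^{3/4}/q\big)\log^2q=o(1)~.
\]
Hence $I_e\ge q^{-3}\gamma_e\{c_0u_e-o(M)\}$.

Each crossing is disjoint from all but $O(\sqrt M)$ others. So by \eqref{e:u} and \eqref{e:mean},
\[
\sum_e\gamma_eu_e\gtrsim\sum_e\gamma_eN_e=\frac12\sum_e\gamma_e\sum_{f\text{ disjoint from }e}\gamma_f\gtrsim mM~.
\]
It follows that $\sum_ep_eI_e\gtrsim mMq^{-3}$. In both parts of Lemma \ref{l:high}, the total error is $o(mMq^{-3})$. Thus $\sum_ep_eQ_e>0$.

\subsubsection*{Few Crossings: $M\le q^{0.01}$}

We show that every $Q_e$ is non-negative, and that $Q_e>0$ if $N_e>0$. By Lemma \ref{l:high}(a),
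\begin{equation}\label{e:few}
Q_e=I_e+O\big(\gamma_e(1+N_e)q^{-4.2}\big)~.
\end{equation}

\emph{Suppose $N_e>0$}, so that $N_e\gtrsim1$. Let $H=H_V$ and $\Psi(x,g)=H(x+g)-H(x-g)$. By \eqref{e:H}, $I_e=E_e\Psi(Z,G)$. Since $\Psi$ is odd in $x$, $E_e\Psi(Z^0,G^0)=0$. Furthermore,
\[
\Psi(Z,G)-\Psi(Z^0,G^0)=\int_{Z^0}^Z\int_{-G^0}^{G^0}H''(x+t)\,dt\,dx+\int_{G^0}^G\int_{-Z}^ZH''(x+t)\,dx\,dt~.
\]
All arguments are $O(Mq)$, so Lemma \ref{l:H} gives $H''(x+t)=H''(0)\{1+O(M^2/q)\}$. Using $Z\ge Z^0$, $u_e\lesssim MN_e$ and $|Z(G-G^0)|\lesssim M^2$, we get
\begin{equation}\label{e:second}
I_e=2H''(0)\big\{E_e[GZ]+O(\gamma_eN_eM^4/q)\big\}~.
\end{equation}

For a single crossing, $E_e[GZ]=b_1u_e\gtrsim\gamma_eN_e$. For a pair $\{i,j\}$, put $\ell=j-i-1$ and $v=j/(q+1)$. Each of the $\ell$ intermediate observations gives a jump of type (J2) with probability at least $1/2$. Such a jump has size $2J'(v)+O(M/q)$. Adding the jumps of type (J1), we have
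\[
E_eZ\ge\ell J'(v)+c_0N_e-O(M^2/q)~.
\]
By \eqref{e:scores} and \eqref{e:r},
\[
E_eG=J'(v)+O(M/q)~,\qquad G-E_eG=-\frac{J''(v)}{2(q+1)}\sum_{i<l<j}\varepsilon_l+O(M^2/q^2)~.
\]
By \eqref{e:deg}, $Z=\sum_lb_l\sgn(s+\varepsilon_la_l)+O(M)$, where the sum is over active $l\notin B_e$. Let $\ell'\le\ell$ be the number of intermediate indices with $a_l>s$. Then
\[
\Cov(G,Z\mid A_e)=-\tfrac12\ell'J(v)J''(v)+O(M^3/q)\ge-\ell J'(v)^2-O(M^3/q)~,
\]
because $\lambda(v)\ge0$. Adding $E_eG\cdot E_eZ$ cancels the term in $\ell$, and leaves $E_e[GZ]\gtrsim N_e$. For both types of crossing, \eqref{e:second} now gives $I_e\gtrsim\gamma_eN_eq^{-3}$. Hence $Q_e>0$ by \eqref{e:few}.

\emph{Suppose $N_e=0$.} By Lemma \ref{l:three}, either $Q_e=0$, or $\gamma_e=1$ and \eqref{e:three} holds. Consider the latter case. If $\lambda>0$ on $[0,1]$, the first term of \eqref{e:three} is $\gtrsim q^{-3}$ and the second is $O(q^{-4})$.

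If instead $\lambda\ge0$ and $\alpha<\alpha^*$, then $\kappa_4>0$ and the second term is positive. Convexity of $1/J$ gives $\Lambda_i\ge0$, up to an error $O(q^{-16})$ from Lemma \ref{l:round}. By the second line of \eqref{e:Lam}, either $\Lambda_i\gtrsim1$ or $b_{i+1}\gtrsim q$. So at least one of the two terms is $\gtrsim q^{-4}$.

Under either hypothesis, $I_e\gtrsim q^{-4}$, and $Q_e>0$ by \eqref{e:few}.

\subsubsection*{Completing the Proof}

All estimates are uniform in $(a_1,\dots,a_q,\delta)$, so integrating over the $a_i$ proves (a). For (b), it suffices that two disjoint crossings exist with positive probability. Under the first condition, two of the $a_i$ are below $\delta$ with positive probability. Under the second, four of them lie in an interval of length $\delta$ with positive probability. For (c), all $Y_i$ have the same sign with probability tending to one, and the test then rejects provided that $2^{1-q}\le\alpha$. \qed

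\subsection{Proof for Proposition \ref{p:bias}}

In case (c), $J''=JJ'^2$, so $\lambda=J'^2(2-J^2)$. Choose $v$ with $J(v)>\sqrt2$, so that $\lambda(v)<0$.

In all three cases, let $i=\lfloor vq\rfloor$ and $\delta=1$. Let $|X_l-\mu|$ be uniform on $[4i,4i+1]$ for $l\in\{i,i+1,i+2\}$, and uniform on $[4l,4l+1]$ otherwise. There are exactly three crossings, with indices $\{i,i+1\}$, $\{i+1,i+2\}$ and $\{i,i+2\}$. No two are disjoint. By Lemmas \ref{l:high}(a) and \ref{l:three}, power minus size equals $I_e/4+o(q^{-4})$, where $I_e$ is given by \eqref{e:three}.

This expression remains valid in case (c), although $J$ is unbounded. Indeed, $\sigma^2\asymp q^3$ and $\max_kb_k\lesssim q\sqrt{\log q}$, which suffice for $c/\sigma\to z$ and for Lemma \ref{l:H}. Beyond this, Lemma \ref{l:three} and the non-polynomial part of Lemma \ref{l:high}(a) use $J$ only on compact subintervals of $(0,1)$.

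If $\lambda(v)<0$, then \eqref{e:Lam} and \eqref{e:three} give $I_e\le-c_0q^{-3}$. This proves (a) and (c). For (b), we may assume by (a) that $\lambda\ge0$ everywhere. Then $(1/J)''$ is twice continuously differentiable near $v$ and attains the minimum value zero there. It is therefore $O(q^{-2})$ within $O(1/q)$ of $v$, and the first line of \eqref{e:Lam} gives $\Lambda_i=O(q^{-2})$. Since $\kappa_4<0$ and $b_{i+1}\asymp q$, we obtain $I_e\le-c_0q^{-4}$. \qed

\subsection{Proof for Proposition \ref{p:small}}

List the signs in order of rank. Since $0<b_1<\dots<b_q$, the three largest values of $T$ occur when no sign, only the first sign, or only the second sign is negative. These values are positive. At level $6/2^q$, the test therefore rejects exactly on these three patterns and their negatives.

Take $\mu>\mu_0$ without loss of generality. Let the variances of $X_1$ and $X_2$ tend to zero, and let the other variances tend to infinity. With probability tending to one, $Y_1$ and $Y_2$ are positive and hold the two lowest ranks. The test then rejects if and only if the other $q-2$ observations are all positive. The probability of this tends to $2^{-(q-2)}=2\alpha/3$. \qed

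\end{document}
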